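\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\tht}{\boldsymbol{\theta}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\Gm}{\boldsymbol{\Gamma}}
\newcommand{\ta}{\boldsymbol{\tau}}
\newcommand{\ep}{\boldsymbol{\epsilon}}
\newcommand{\eq}{\mathbf{e}_{q}}
\newcommand{\ew}{\mathbf{e}_{\omega}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{\LARGE\bf Sharp Gain--Accuracy Exponents for Memoryless Pointing Direction and Angular Velocity Tracking under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pointing direction and angular velocity tracking is considered for a rigid body with constant but uncertain inertia, friction and external moment. At gain $L$, the stability proof of Ramp and Papadopoulos gives an error envelope with radius of order $L^{-1/2}$. We find the smallest order that any memoryless, possibly time-varying, law can reach as $L\to\infty$. The reference is assumed to have bounded derivatives and to persistently excite the $m$ parameters on which the tracking moment depends. Initial states lie in a compact set away from the antipode. For laws with H\"older exponent $\alpha\in(0,1]$ and H\"older constant $L$ near the reference, the optimal radius has order $L^{-m/(m\alpha-1)}$ if $\alpha>1/m$, and it is zero if $\alpha\le1/m$. For Lipschitz laws and $m\ge2$ this is $L^{-m/(m-1)}$, which is below the usual high-gain order $L^{-1}$. The optimal law stores a parameter estimate in the roll angle, which the task leaves free, and reads it through a space-filling curve. If $m\ge2$ and all plants and solutions must share one settling time, the optimal order is $L^{-1/\alpha}$. The Ramp--Papadopoulos controller itself has exact order $L^{-1}$.
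\end{abstract}

\section{Introduction}
Tilting propellers and spinning spacecraft must follow a pointing direction and an angular velocity (PDAV), while their roll angle about the pointing axis is of no interest. Ramp and Papadopoulos \cite{Ramp} designed a geometric controller for this task by adapting the error function of Lee \cite{Lee} to the two-sphere. A variant with known parameters is analyzed in \cite{Global}. The controller has no internal state and is smooth near the reference, so as to avoid chattering. Under parameter errors, the proof in \cite{Proof} gives an envelope of radius $(\Upsilon_{max}/\lambda_{min}(\B W_3))^{1/2}$. With the sliding surface fixed, this decreases at best like $\gamma^{-1/2}$ in the feedback gain $\gamma$. It is natural to ask how fast the envelope can shrink under any controller of this kind.

Prior memoryless designs overpower the uncertainty. High-gain and boundary-layer laws with Lipschitz constant $L$ give radii of order $L^{-1}$ \cite{Khalil}. Fractional-power feedback rejects small perturbations better \cite{Bhat}, and gives order $L^{-1/\alpha}$ with exponent $\alpha$. Exact attitude tracking with unknown inertia is obtained by adding estimator states \cite{Sanyal}. A short argument suggests that without such states $L^{-1/\alpha}$ is optimal. Two bodies that track well are in almost the same state, so they receive almost the same moment, although they need different ones.

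This argument fails for the PDAV task, because the two bodies may settle at different roll angles. In this paper the benefit of that freedom is determined up to constant factors. Under the assumptions of Section II, with $m\ge2$ persistently excited parameters and large $L$, the orders of the radius are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Controller of \cite{Ramp}, bound given in \cite{Proof} & $L^{-1/2}$ & \\
Controller of \cite{Ramp}, exact order & $L^{-1}$ & Proposition 4\\
Best $\alpha$-H\"older law with a common settling time & $L^{-1/\alpha}$ & Proposition 3\\
Best $\alpha$-H\"older law, $1/m<\alpha\le1$ & $L^{-m/(m\alpha-1)}$ & Propositions 1, 2\\
Best $\alpha$-H\"older law, $0<\alpha\le1/m$ & $0$ & Proposition 2\\
\hline
\end{tabular}
\end{center}
For a steady spin, the best Lipschitz law thus has order $L^{-2}$ when only the inertia tensor is uncertain, and $L^{-3/2}$ when the external moment is uncertain.

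The idea of sweeping a set of candidate controllers with one scalar that advances while the error is large is due to M{\aa}rtensson \cite{Mart}; see \cite{Pomet,Ilch} for nonlinear systems. Our proof that the sweep stops is in the spirit of the nonuniform small-gain theorems of \cite{Tyukin}. In those works the scalar is an added state with freely assigned dynamics. Space-filling curves are also a known means of reducing a search to one dimension \cite{Strongin}. Here the scalar is a mechanical angle. The unknown moment acts on it, and its rate counts as tracking error. To our knowledge, this use of the roll angle and the matching bounds are new.

\section{Kinetics}
\subsection{Equations of motion and error dynamics}
The model is that of \cite{Ramp}, with all vectors other than $\B q,\B q_d$ written in the body frame. For $\B Q\in\mathrm{SO}(3)$,
\begin{equation}
\dot{\B Q}=\B Q\om^\times,\qquad \B J\dot\om+\om\times\B J\om=\B u-c\,\om+\ta,\qquad \B q=\B Q\B e_3 .
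\end{equation}
The constant triple $p=(\B J,c,\ta)$ is called the \emph{plant}; $\B J$ need not be diagonal. The reference satisfies $\dot{\B Q}_d=\B Q_d\om_d^\times$ and $\B q_d=\B Q_d\B e_3$. Let $\B R=\B Q_d^T\B Q$ and $\B y=\B R^T\B e_3$. Let $\chi\in[0,\pi]$ be the angle between $\B q$ and $\B q_d$, which is also the angle between $\B y$ and $\B e_3$. For $\chi<\pi$, the errors of \cite{Ramp} are
\begin{equation}
\Psi=2-2\cos\frac\chi2,\qquad \eq=\frac{\B y\times\B e_3}{\nm{\B y+\B e_3}},\qquad \ew=\om-\B R^T\om_d .
\end{equation}
Since $\nm{\eq}=\sin(\chi/2)$, the error norm $\nm{\B z_q}$ of \cite{Proof} equals
\[
E=\big(\sin^2(\chi/2)+\nm{\ew}^2\big)^{1/2}.
\]
Fix $\Lambda,\eta>0$ and put $\B h=\eta^{-1}(\Lambda+\Psi)\eq$. The sliding variable of \cite{Ramp} is $\eta(\ew+\B h)$.

The roll angle $\phi\in\mathbb R/2\pi\mathbb Z$ is a smooth function of $\B R$ on $\{\chi<\pi\}$, defined in \eqref{A1}. With $\B Z(\phi)=\exp(\phi\,\B e_3^\times)$, the Appendix shows that
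\begin{equation}\label{kin}
\nm{\B R-\B Z(\phi)}\le\chi,\qquad \dot{\B y}=\B y\times\ew,\qquad \dot\phi=\B n^T\ew,\qquad \B n=\frac{\B y+\B e_3}{1+\cos\chi}.
\end{equation}
Note that $\B n^T\B y=1$, $\B n^T\B h=0$ and $\nm{\B n}=1/\cos(\chi/2)$. Differentiating $\ew$ gives
\[
\B J\dot{\B e}_\omega=\B u-\B J(\B R^T\dot\om_d-\ew\times\B R^T\om_d)-\om\times\B J\om-c\,\om+\ta .
\]
Exact tracking at a constant roll angle $\phi$ therefore requires the moment
\[
\B u_*(t,\phi,p)=\B J\B Z^T\dot\om_d+(\B Z^T\om_d)\times\B J\B Z^T\om_d+c\,\B Z^T\om_d-\ta,
\]
which is linear in $p$. For bounded $\ew,\om_d,\dot\om_d$ and $p$, \eqref{kin} gives
\begin{equation}\label{err}
\B J\dot{\B e}_\omega=\B u-\B u_*(t,\phi,p)+O(\chi+\nm{\ew}).
\end{equation}

\subsection{Uncertainty and reference}
The following are assumed throughout.

\textit{(H1)} The function $\om_d$ is $C^2$, and $\om_d,\dot\om_d,\ddot\om_d$ are bounded. The plant lies in a known compact convex set $\mathcal P$, on which $\B J$ is symmetric and $j_0\B I\le\B J\le j_1\B I$ with $j_0>0$.

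\textit{(H2)} For some $m\ge1$ there is an affine map $\tht:\mathcal P\to[0,1]^m$, whose image $\Theta$ has nonempty interior, such that
\[
\B u_*(t,\phi,p)=\B u_0(t,\phi)+\B Y(t,\phi)\tht(p).
\]
Moreover, there are $T,\beta>0$ such that
\begin{equation}\label{PE}
\max_{t_0\le t\le t_0+T}\nm{\B Y(t,\phi)\vt}\ge\beta\nm{\vt}\qquad\text{for all }t_0\ge0,\ \phi,\ \vt\in\mathbb R^m .
\end{equation}

The functions $\B u_0$ and $\B Y$ are determined linearly by $\B u_*$ at $m+1$ plants, so they are bounded and Lipschitz. Let $C_Y$ bound both $\nm{\B Y}$ and the Lipschitz constant of $\B Y$. Two cases in which (H2) holds are given next.

\textit{Steady spin:} If $\om_d=\Omega\B e_3$, then $\B u_*=\Omega^2\B e_3\times\B J\B e_3+c\Omega\B e_3-\ta$ depends only on $p$. Unless it is the same for all plants, (H2) holds and $m$ is the dimension of its range. Thus $m=2$ if $\Omega\neq0$ and only $\B J$, including its products of inertia, is uncertain. If $\ta$ varies independently over a ball, then $m=3$.

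\textit{Rich maneuver:} Let $\om_d$ be periodic. Suppose it has an interval of rest, an interval of constant nonzero value, and three zeros with linearly independent derivatives. Then $\B u_*(\cdot,\phi,p)\equiv\B0$ forces, in turn, $\ta=\B0$, $c=0$ and $\B J=\B0$. By linearity and compactness, (H2) holds with $m=\dim\mathcal P$, which can be any of $1,\dots,10$.

\subsection{Control laws and envelopes}
For $L\ge1$ and $0<\alpha\le1$, the class $\mathcal U(L,\alpha)$ consists of the continuous laws $\B u(t,\B Q,\om)$, defined on an open set containing the tube $\{E\le1/2\}$, such that
\begin{equation}\label{gain}
\nm{\B u(t,\B Q,\om)-\B u(t,\B Q',\om')}\le L\big(\nm{\B Q-\B Q'}+\nm{\om-\om'}\big)^\alpha
\end{equation}
for every $t\ge0$ and every two states in the tube. A law may depend on $\mathcal P$ and on the entire reference, but not on $p$. Its magnitude and its rate of change in $t$ are unrestricted.

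Fix $0\le\chi_0<\pi$ and $e_0\ge0$. Let $\mathcal X$ be the set of states at $t=0$ with $\chi\le\chi_0$, $\nm{\ew}\le e_0$ and any roll angle. The \emph{radius} and the \emph{uniform radius} of a law are
\[
r(\B u)=\sup\ \limsup_{t\to\infty}E(t),\qquad \bar r(\B u)=\limsup_{t\to\infty}\ \sup E(t).
\]
The suprema run over all plants in $\mathcal P$ and all maximal solutions from $\mathcal X$; uniqueness of solutions is not assumed. Both radii are $\infty$ if one of these solutions is not defined for all $t\ge0$. Clearly $r\le\bar r$.

The reference, $\mathcal P$, $\tht$, $\mathcal X$, $\alpha$, $\Lambda$ and $\eta$ are called the \emph{data}. The letter $C$ denotes positive constants that depend only on the data and may change from line to line.

\section{Smallest envelope for pointing direction and angular velocity tracking}
\subsection{Lower bound}
It is first shown that two plants can track at nearly the same roll angle only if their parameters are close.

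\textit{Lemma 1:} Let $\B u\in\mathcal U(L,\alpha)$ and $0<\rho\le1/2$. Suppose that two solutions, for plants $p,p'\in\mathcal P$, satisfy $E\le\rho$ on $[t_0,t_0+T]$, and that their roll angles at $t_0$ differ by at most $\rho$. Then $\nm{\tht(p)-\tht(p')}\le CL\rho^\alpha$.

\textit{Proof:} Let $\phi_0$ be the roll angle of the first solution at $t_0$. Both solutions satisfy $\chi\le\pi\rho$ and $|\dot\phi|\le2\rho$. By \eqref{kin}, both stay within $C\rho$ of the state $(\B Q_d\B Z(\phi_0),\B Z(\phi_0)^T\om_d)$ on $[t_0,t_0+T]$. By \eqref{gain}, their control moments differ by at most $CL\rho^\alpha$.

Integrating \eqref{err} over a subinterval $\mathcal I$ gives $\nm{\int_{\mathcal I}(\B u-\B u_*(t,\phi_0,p))\,dt}\le C\rho$ along the first solution, and likewise along the second with $p'$. With $\vt=\tht(p)-\tht(p')$, subtraction yields
\[
\Big\lVert\int_{\mathcal I}\B Y(t,\phi_0)\vt\,dt\Big\rVert\le CL\rho^\alpha .
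\]
Choose $\mathcal I$ of length $l=\min\{T,\beta/(2C_Y)\}$ containing a maximizing time in \eqref{PE}. The left side is then at least $l(\beta-C_Yl)\nm{\vt}\ge l\beta\nm{\vt}/2$. $\blacksquare$

\textit{Proposition 1:} Assume (H1), (H2) and $\alpha>1/m$. Every $\B u\in\mathcal U(L,\alpha)$ satisfies
\[
r(\B u)\ge C^{-1}L^{-m/(m\alpha-1)} .
\]

\textit{Proof:} We may assume $r(\B u)<1/2$. Let $r(\B u)<\rho\le1/2$. For each point of $\Theta$, choose a plant with that parameter and one of its solutions from $\mathcal X$. Let $\Theta_i$ be the set of points whose solution has $E\le\rho$ for all $t\ge i$. These sets increase to $\Theta$.

Divide the circle into $\lceil2\pi/\rho\rceil$ arcs of length at most $\rho$, and split $\Theta_i$ according to the arc containing $\phi(i)$. By Lemma 1, each part has diameter at most $CL\rho^\alpha$. The closure of $\Theta_i$ therefore has volume at most $CL^m\rho^{m\alpha-1}$. Letting $i\to\infty$,
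\[
0<\operatorname{vol}\Theta\le CL^m\rho^{m\alpha-1}.
\]
The claim follows as $\rho\downarrow r(\B u)$. $\blacksquare$

The proof uses only one solution per plant. The bound thus persists even if the initial state may be chosen with knowledge of $p$.

\subsection{A control law that attains the bound}
There is a map of an interval onto $[0,1]^m$ that is H\"older with exponent $1/m$ \cite{Milne}. Traversing it forth and back gives a $2\pi$-periodic surjection $\B H:\mathbb R\to[0,1]^m$ and a constant $C_H\ge\sqrt m$ with $\nm{\B H(\phi)-\B H(\phi')}\le C_H|\phi-\phi'|^{1/m}$.

Let $0<\kappa\le1$ and $\ell\ge C_H/\kappa$. If $\alpha\le1/m$, put $\rho=0$ and $\Gm=\B H$. If $\alpha>1/m$, put
\begin{equation}\label{rho}
\rho=\Big(\frac{C_H}{\kappa\ell}\Big)^{m/(m\alpha-1)},\qquad \Gm(\phi)=\frac1\rho\int_0^\rho\B H(\phi+\xi)\,d\xi .
\end{equation}
In both cases $\rho\le1$, $\Gm$ takes values in $[0,1]^m$, and
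\begin{equation}\label{curve}
\nm{\Gm(\phi)-\Gm(\phi')}\le\kappa\ell|\phi-\phi'|^\alpha,\qquad \nm{\Gm(\phi)-\B H(\phi)}\le\kappa\ell\rho^\alpha .
\end{equation}
For $\rho=0$ this follows from $\kappa\ell\ge C_H\ge\sqrt m$. For $\rho>0$ we have $C_H\rho^{1/m}=\kappa\ell\rho^\alpha$, which gives the second bound. Also $\nm{\Gm'}\le C_H\rho^{1/m-1}$, and $\Gm$ inherits the H\"older bound of $\B H$. With $x=|\phi-\phi'|/\rho$, the increment of $\Gm$ is thus at most $\kappa\ell\rho^\alpha\min\{x,x^{1/m}\}\le\kappa\ell\rho^\alpha x^\alpha$.

\textit{Proposition 2:} Assume (H1) and (H2). For $K,M,\nu>0$, define the control moment on $\{\chi<\pi\}$ by
\begin{subequations}\label{law}
\begin{align}
\B u&=\B u_0(t,\phi)+\B Y(t,\phi)\Gm(\phi)-\ell\,\B N_t(\sg),\\
\sg&=\ew+\B h-(K\chi-M\rho)\B y,\\
\B N_t(\B v)&=(\B v^T\B P_t\B v)^{(\alpha-1)/2}\B P_t\B v,\qquad \B N_t(\B0)=\B0,\\
\B P_t&=\B I+\tfrac12\sin(\nu t)(\B e_1\B e_3^T+\B e_3\B e_1^T).
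\end{align}
\end{subequations}
There are $K,M,\nu,\kappa,C_0,L_0$, depending only on the data, such that for $L\ge L_0$ and $\ell=L/C_0$ this law belongs to $\mathcal U(L,\alpha)$ and
\[
r(\B u)\le CL^{-m/(m\alpha-1)}\quad\text{if }\alpha>1/m,\qquad\qquad r(\B u)=0\quad\text{if }\alpha\le1/m .
\]

The vector $\Gm(\phi)$ acts as a parameter estimate. A poor estimate causes a pointing error, and the term $K\chi$ then rolls the body on to other estimates. The term $M\rho$ stops the roll at a good one. The modulation in $\B P_t$ ensures that an error in the axial moment also causes a pointing error.

\textit{Proof:} Put $a=\Lambda/(2\pi\eta)$. Enlarge $T$ so that $e^{-aT}\le1/2$, which preserves \eqref{PE}, and fix
\begin{equation}\label{nu}
\nu>\max\{\pi/T,\ 8\pi C_Y/\beta\}.
\end{equation}
In this proof, $C,A,\bar n,k_1,k_2,\varepsilon$ do not depend on $K,M,\kappa,\ell$. The letter $D$ denotes constants that may also depend on $K$ and $M$, but not on $\kappa$ or $\ell$. The gains $K$ and $M$ are fixed in \eqref{K} and \eqref{M} in terms of constants of the first kind. After that $\kappa$ is taken small, and finally $\ell$ large. All estimates are uniform over plants and solutions, and derivatives are taken almost everywhere.

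\textit{Gain:} The map $\B N_t$ is homogeneous of degree $\alpha$, smooth away from $\B0$, and periodic in $t$. It is therefore $\alpha$-H\"older, uniformly in $t$. On the tube, $\phi$ and $\sg$ are Lipschitz functions of the state, uniformly in $t$. With \eqref{curve}, this gives $\B u\in\mathcal U(C_0\ell,\alpha)$ for a constant $C_0$ of type $D$.

\textit{Boundedness:} Lift $\phi$ to $\mathbb R$ along each solution. From \eqref{kin}, \eqref{A2} and $\nm{\B h}\ge2a\chi$,
\begin{equation}\label{slow}
\dot{\B y}=\B y\times(\sg-\B h),\qquad \dot\chi\le-2a\chi+\nm{\sg},\qquad \dot\phi=K\chi-M\rho+\B n^T\sg .
\end{equation}
Let $S=(\sg^T\B J\sg/j_0)^{1/2}$, so that $\nm{\sg}\le S\le C\nm{\sg}$. Let $S_0$ bound $S$ on $\mathcal X$ for all plants and all $\rho\le1$. Consider the region
\[
\mathcal R=\{\chi\le(\chi_0+\pi)/2,\ S\le S_0+1\}.
\]
In $\mathcal R$ we have $\nm{\B n}\le\bar n:=1/\cos((\chi_0+\pi)/4)$, and $\sg-\ew$ is a Lipschitz function of $\B y$. Writing $\tht=\tht(p)$, \eqref{err} becomes
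\begin{equation}\label{fast}
\B J\dot\sg=-\ell\,\B N_t(\sg)+\B Y(t,\phi)(\Gm(\phi)-\tht)+\boldsymbol\Delta,\qquad \nm{\boldsymbol\Delta}\le D(\chi+S+\rho).
\end{equation}
Since $\sg^T\B N_t(\sg)\ge\frac12\nm{\sg}^{1+\alpha}$, there is $k_1>0$ with
\begin{equation}\label{S}
\dot S\le-2k_1\ell S^\alpha+C\nm{\Gm(\phi)-\tht}+D(\chi+S+\rho).
\end{equation}
In particular, in $\mathcal R$,
\begin{equation}\label{crude}
\dot S\le-2k_1\ell S^\alpha+D .
\end{equation}
As $S^\alpha\ge S/(S_0+1)$, this gives $S(t)\le S_0e^{-\ell t/D}+D/\ell$. Then \eqref{slow} gives $\chi(t)\le\chi_0+D/\ell$. For large $\ell$, every solution from $\mathcal X$ thus remains in the interior of $\mathcal R$ and exists for all $t\ge0$.

\textit{Error scale:} The size of the error expected at roll angle $\phi$ is
\[
w(\phi)=\big(\rho^\alpha+\nm{\Gm(\phi)-\tht}/\ell\big)^{1/\alpha}\ge\rho .
\]
It tends to zero uniformly as $\ell\to\infty$ with $\kappa$ fixed. By \eqref{curve},
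\begin{equation}\label{w}
|w(\phi)^\alpha-w(\phi')^\alpha|\le\kappa|\phi-\phi'|^\alpha .
\end{equation}
The Lyapunov candidate is $V=\max\{S,a\chi\}$, which satisfies $E\le D(V+\rho)$. Choose $A\ge1$ so that $k_1A^\alpha$ exceeds the constant $C$ in \eqref{S}. For large $\ell$,
\begin{equation}\label{V}
\dot V\le-aV\qquad\text{whenever }V\ge Aw(\phi).
\end{equation}
Indeed, if $V=a\chi$, then $\nm{\sg}\le a\chi$ and \eqref{slow} applies. If $V=S\ge Aw$, then $\chi\le S/a$, $\rho\le S$ and $\nm{\Gm-\tht}\le\ell(S/A)^\alpha$. In that case \eqref{S} gives $\dot S\le-k_1\ell S^\alpha+DS\le-aS$.

\textit{Capture:} Call a time $t_0$ \emph{captured} if $w_0:=w(\phi(t_0))>0$ and $V(t_0)\le2Aw_0$. If a solution has no captured time, then \eqref{V} applies at all times. Hence $V\to0$ and $\limsup E\le D\rho$, as required.

Otherwise let $t_0$ be captured, and put $\phi_0=\phi(t_0)$ and $\mathcal I=[t_0,t_0+T]$. We claim that on $\mathcal I$,
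\begin{equation}\label{win}
\tfrac34w_0\le w(\phi)\le\tfrac32w_0,\qquad V\le2Aw_0,\qquad |\phi-\phi_0|\le Dw_0 .
\end{equation}
As long as the first bound holds, \eqref{V} gives
\[
V(t)\le\max\{2Aw_0e^{-a(t-t_0)},\ \tfrac32Aw_0\}.
\]
This is the second bound, and \eqref{slow} with $\rho\le w_0$ gives the third. By \eqref{w}, $|w^\alpha-w_0^\alpha|\le\kappa Dw_0^\alpha$. For small $\kappa$ the first bound is therefore strict, and by continuity it holds on all of $\mathcal I$.

At the end of $\mathcal I$ we have $V\le\frac32Aw_0\le2Aw$ and $w>0$. Thus every time $t_k=t_0+kT$ is captured, and
\begin{equation}\label{always}
w(\phi(t))>0,\qquad V(t)\le3Aw(\phi(t))\qquad\text{for all }t\ge t_0 .
\end{equation}
Write $\phi_k=\phi(t_k)$ and $w_k=w(\phi_k)$.

\textit{Advance of the roll angle:} Suppose that $w_0\ge2^{1/\alpha}\rho$. On $\mathcal I$, put
\[
\B v=\frac{\sg}{w_0},\qquad \mu=\frac{w_0^{1-\alpha}}{\ell},\qquad \vt=\frac{\Gm(\phi_0)-\tht}{\ell w_0^\alpha},\qquad \B g(t)=\B Y(t,\phi_0)\vt .
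\]
Then $\nm{\B v}\le2A$ and $\frac12\le\nm{\vt}\le1$. Divide \eqref{fast} by $\ell w_0^\alpha$ and use \eqref{curve} and \eqref{win} to get
\[
\nm{\mu\B J\dot{\B v}+\B N_t(\B v)-\B g}\le D(\kappa+w_0+\mu).
\]
For small $\kappa$ and then large $\ell$, Lemma 2 of the Appendix applies. It gives $t\in\mathcal I$ with $\nm{\int_{t_0}^t\B e_3\times\sg}\ge\varepsilon w_0$. By \eqref{slow},
\[
\B e_3\times\sg=\dot{\B y}+(\B e_3-\B y)\times\sg+\B y\times\B h .
\]
Here $\nm{\B y-\B e_3}\le\chi$ and $\nm{\B h}\le C\chi$, while $\nm{\sg}\le2Aw_0\le1$ for large $\ell$. Integration yields $\varepsilon w_0\le C\max_{\mathcal I}\chi$. Moreover $|\dot\chi|\le\nm{\sg}+\nm{\B h}\le Cw_0$ on $\mathcal I$. Consequently
\[
\int_{\mathcal I}\chi\,dt\ge k_2w_0,
\]
where $k_2>0$ does not depend on $K$ or $M$. Set
\begin{equation}\label{K}
K=(2+2A\bar nT)/k_2 .
\end{equation}
Integrating $\dot\phi$ in \eqref{slow} gives $\phi_1-\phi_0\ge2w_0-MT\rho$. The same argument applies at every $t_k$. With $B=\max\{MT,2^{1/\alpha}\}$,
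\begin{equation}\label{adv}
w_k\ge B\rho\quad\Longrightarrow\quad\phi_{k+1}\ge\phi_k+w_k .
\end{equation}

\textit{Barrier:} Since $\B H$ is periodic and onto, there is $\phi^*>\phi_0$ with $\B H(\phi^*)=\tht$. By \eqref{curve}, $w(\phi^*)\le2^{1/\alpha}\rho$. If $\rho=0$, then \eqref{always} shows that $\phi$ never reaches $\phi^*$ after $t_0$. To handle $\rho>0$, set
\begin{equation}\label{M}
M=1+3A\,2^{1/\alpha}(K/a+\bar n).
\end{equation}
By \eqref{slow} and \eqref{always}, $\dot\phi\le3A(K/a+\bar n)w-M\rho$, so $\dot\phi\le-\rho<0$ whenever $\phi=\phi^*$. Since $\phi$ is $C^1$, it cannot reach $\phi^*$ from below. In both cases $\phi(t)<\phi^*$ for all $t\ge t_0$.

\textit{Convergence:} Let $\mathcal K=\{k:w_k>2B\rho\}$. We claim that $\phi_j\ge\phi_{k+1}$ whenever $k\in\mathcal K$ and $j>k$. Otherwise there is $j>k$ with $\phi_{j+1}<\phi_{k+1}\le\phi_j$. Then $\phi$ takes the value $\phi_{k+1}$ during $[t_j,t_{j+1}]$, and \eqref{win} gives
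\[
\tfrac32w_j\ge w_{k+1}\ge\tfrac34w_k>\tfrac32B\rho .
\]
By \eqref{adv}, $\phi_{j+1}>\phi_j$, which is a contradiction.

Consecutive elements $k<k'$ of $\mathcal K$ therefore satisfy $\phi_{k'}\ge\phi_{k+1}\ge\phi_k+w_k$. Since $\phi<\phi^*$, the sum $\sum_{k\in\mathcal K}w_k$ is finite. Hence $\limsup w_k\le2B\rho$, also when $\rho=0$. By \eqref{win}, $E\le Dw_k$ on $[t_k,t_{k+1}]$. Thus $r(\B u)\le D\rho$, and the definition of $\rho$ completes the proof. $\blacksquare$

\subsection{Envelopes with a common settling time}
Proposition 2 gives no settling time common to all plants. It is shown next that this is unavoidable for any law that improves on the order $L^{-1/\alpha}$.

\textit{Proposition 3:} Assume (H1), (H2) and $m\ge2$. For every $\alpha\in(0,1]$ and all sufficiently large $L$,
\[
C^{-1}L^{-1/\alpha}\le\inf_{\B u\in\mathcal U(L,\alpha)}\bar r(\B u)\le CL^{-1/\alpha}.
\]

\textit{Proof:} For the upper bound, take $\sg=\ew+\B h$ and $\B u=-\ell\,\B N_t(\sg)$, which lies in $\mathcal U(C\ell,\alpha)$. Then \eqref{slow} and \eqref{crude} hold with $K=M=0$, so the boundedness step applies. By comparison, \eqref{crude} gives $S\le C\ell^{-1/\alpha}$ after a time common to all plants and solutions. By \eqref{slow}, the same then holds for $\chi$, and hence for $E$.

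For the lower bound we use Kneser's theorem \cite[\S7]{Filippov}. It states that if an ordinary differential equation has a continuous right side, and all its solutions from a compact connected set exist on $[0,t_0]$, then their values at $t_0$ form a connected set. It is applied with the plant appended as a constant state, and with $\B u$ extended to matrices near $\mathrm{SO}(3)$ by projection.

We may assume $\bar r(\B u)<1/2$. Let $\bar r(\B u)<\rho\le1/2$. There is $t_0$ after which $E\le\rho$ for all plants and solutions. Choose four plants whose parameters are the vertices of a fixed square in $\Theta$, with side $d_0$. Fix one state in $\mathcal X$, and one solution from it for each of the four plants. If two of their roll angles at $t_0$ coincide, Lemma 1 gives $d_0\le CL\rho^\alpha$.

Otherwise label the plants $p_1,\dots,p_4$ so that these angles $\phi^1,\dots,\phi^4$ are in cyclic order. Consider all solutions from the fixed state for all plants on the segment $[p_1,p_3]\subset\mathcal P$. By Kneser's theorem, their roll angles at $t_0$ form a connected subset of the circle. This set contains $\phi^1$ and $\phi^3$, so it contains $\phi^2$ or $\phi^4$. The image of the segment under $\tht$ is an edge or a diagonal of the square, and is at distance at least $d_0/\sqrt2$ from the other two vertices. Lemma 1 now gives $d_0/\sqrt2\le CL\rho^\alpha$. Let $\rho\downarrow\bar r(\B u)$. $\blacksquare$

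The improvement is also lost if the full attitude must be tracked. If every plant eventually satisfies both $E\le\rho\le1/2$ and $|\phi|\le\rho/2$, Lemma 1 gives $\operatorname{diam}\Theta\le CL\rho^\alpha$ directly.

\section{Benchmark controller}
The exact order for the controller of \cite{Ramp,Proof} is found next. With an estimate $\hat p=(\widehat{\B J},\hat c,\hat\ta)$ and $\sg=\ew+\B h$, that controller can be written as
\begin{equation}\label{RP}
\B u=\om\times\widehat{\B J}\om+\hat c\,\om-\hat\ta+\widehat{\B J}\big(\B R^T\dot\om_d-\ew\times\B R^T\om_d-\dot{\B h}-\gamma\sg\big).
\end{equation}
By \eqref{kin}, $\dot{\B h}$ is a smooth function of $(\B y,\ew)$ on $\{\chi<\pi\}$ that vanishes when $\ew=\B0$.

\textit{Proposition 4:} Assume (H1), (H2) and $\hat p\in\mathcal P$, with $\Lambda,\eta$ fixed. For all sufficiently large $\gamma$, the law \eqref{RP} belongs to $\mathcal U(C\gamma,1)$ and
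\[
C^{-1}\gamma^{-1}\le r(\B u)\le\bar r(\B u)\le C\gamma^{-1}.
\]

\textit{Proof:} The gain bound is immediate from \eqref{RP}. In the region $\mathcal R$, taken with $K=M=0$, we have $\nm{\B J\dot\sg+\gamma\widehat{\B J}\sg}\le C$. Since $\widehat{\B J}\ge j_0\B I$, this gives \eqref{crude} with $\alpha=1$, $\ell=\gamma$ and a suitable $k_1$. The upper bound follows as in Proposition 3.

When $E=0$, the moment \eqref{RP} equals $\B u_*(t,\phi,\hat p)$. For the plant $\hat p$, exact tracking at any constant roll angle is therefore a solution. Let $r(\B u)<\rho\le1/2$. Compare a solution for any plant $p$, at a late time, with the exact solution for $\hat p$ that has the same roll angle. Lemma 1 gives $\nm{\tht(p)-\tht(\hat p)}\le C\gamma\rho$. For some $p$ the left side is at least $\frac12\operatorname{diam}\Theta$, which proves the lower bound. $\blacksquare$

\section{Conclusions}
The smallest PDAV envelope reachable by memoryless feedback was determined, up to constants and at large gain, under (H1) and (H2). For $m\ge2$, the controller of \cite{Ramp} has the optimal order $L^{-1}$ among Lipschitz laws with a common settling time. Without that requirement, the free roll angle lowers the optimal Lipschitz order to $L^{-m/(m-1)}$. Exact asymptotic tracking by a memoryless $\alpha$-H\"older law of sufficiently large gain is possible if and only if $\alpha\le1/m$. The law \eqref{law} serves to locate these limits. Its analysis assumes constant parameters and exact measurements, and no claim is made about its transients or its Lyapunov stability.

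\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX}
\textit{Roll angle:} Let $(\epsilon_0,\ep)$ be a unit quaternion of $\B R$. Then $\epsilon_0^2+\epsilon_3^2=\cos^2(\chi/2)$. For $\chi<\pi$, define
\begin{equation}\label{A1}
\phi=2\arg(\epsilon_0+\mathrm i\,\epsilon_3)\pmod{2\pi}.
\end{equation}
This does not depend on the sign of the quaternion. The quaternion of $\B Z(\phi)^T\B R$ has scalar part $\pm\cos(\chi/2)$. That matrix is thus a rotation by $\chi$, and $\nm{\B R-\B Z(\phi)}\le\chi$ in the operator norm.

\textit{Kinematics:} From $\dot{\B R}=\B R\,\ew^\times$ we get $\dot{\B y}=\B y\times\ew$, $\dot\epsilon_0=-\frac12\ep^T\ew$ and $\dot\ep=\frac12(\epsilon_0\ew+\ep\times\ew)$. Hence
\[
(\epsilon_0^2+\epsilon_3^2)\dot\phi=\epsilon_0^2\,\B e_3^T\ew+\epsilon_0\,\B e_3^T(\ep\times\ew)+\epsilon_3\,\ep^T\ew=\tfrac12\B e_3^T(\B R+\B I)\ew ,
\]
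which is the formula for $\dot\phi$ in \eqref{kin}. Differentiating $\cos\chi=\B e_3^T\B y$ gives
\begin{equation}\label{A2}
\dot\chi=\eq^T\ew/\nm{\eq}\qquad(0<\chi<\pi).
\end{equation}
On the set of times with $\chi=0$, we have $\dot\chi=0$ almost everywhere.

\textit{Lemma 2:} Let $\nu$ satisfy \eqref{nu} and let $A>0$. There is $\varepsilon>0$, depending only on $A$ and the data, with the following property. Let $\mathcal I=[t_0,t_0+T]$, $0<\mu\le\varepsilon$, and let $\B J$ be symmetric with $j_0\B I\le\B J\le j_1\B I$. Let $\B g:\mathcal I\to\mathbb R^3$ be $C_Y$-Lipschitz with $\beta/2\le\max\nm{\B g}\le C_Y$. If $\B v$ is absolutely continuous on $\mathcal I$ and
\begin{equation}\label{A3}
\nm{\B v}\le2A,\qquad \nm{\mu\B J\dot{\B v}+\B N_t(\B v)-\B g}\le\varepsilon\quad\text{a.e.},
\end{equation}
then $\nm{\int_{t_0}^t\B e_3\times\B v}\ge\varepsilon$ for some $t\in\mathcal I$.

\textit{Proof:} The map $\B N_t$ is the gradient of the strictly convex function $(\B v^T\B P_t\B v)^{(1+\alpha)/2}/(1+\alpha)$, so it is strictly monotone. Its inverse
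\[
\B N_t^{-1}(\B x)=(\B x^T\B P_t^{-1}\B x)^{(1-\alpha)/(2\alpha)}\B P_t^{-1}\B x
\]
is continuous in $(t,\B x)$.

Suppose that for each $\varepsilon=1/i$ there is a counterexample $\B v_i,\B g_i,\B J_i,\mu_i$. Since $\B N_t$ is periodic, we may pass to a subsequence and assume that the starting times converge. After time shifts tending to zero, all the intervals equal one interval $\mathcal I$, and the residuals in \eqref{A3} still tend to zero uniformly. By the Arzel\`a--Ascoli theorem we may assume that $\B g_i\to\B g$ uniformly, where $\B g$ obeys the same bounds. Put $\B v_*(t)=\B N_t^{-1}(\B g(t))$.

Fix $t_1\in(t_0,t_0+T]$ and $\delta>0$, and let $\bar{\B v}=\B v_*(t_1)$. By strict monotonicity and compactness there are $k,l>0$ such that
\[
(\B v-\bar{\B v})^T(\B N_t(\B v)-\B g(t))\ge2k\qquad\text{if }\nm{\B v}\le2A,\ \ \nm{\B v-\bar{\B v}}\ge\delta,\ \ t\in[t_1-l,t_1].
\]
Let $W_i=\frac12(\B v_i-\bar{\B v})^T\B J_i(\B v_i-\bar{\B v})$. For large $i$, we have $\dot W_i\le-k/\mu_i$ on $[t_1-l,t_1]$ wherever $W_i\ge j_1\delta^2/2$. The $W_i$ are uniformly bounded and $\mu_i\to0$, so $W_i(t_1)\le j_1\delta^2/2$ for large $i$. Thus $\B v_i\to\B v_*$ pointwise on $(t_0,t_0+T]$.

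Dominated convergence gives $\int_{t_0}^t\B e_3\times\B v_*=\B0$ for all $t\in\mathcal I$. Hence $\B v_*(t)$ is a multiple of $\B e_3$, and $\B g(t)$ is a multiple of $\B P_t\B e_3$. In components,
\[
g^{(2)}(t)=0,\qquad g^{(1)}(t)=\tfrac12\sin(\nu t)\,g^{(3)}(t).
\]
Every $t\in\mathcal I$ lies in a closed subinterval of length $\pi/\nu$. This subinterval contains a zero of $\sin(\nu t)$, so $|g^{(1)}|\le\pi C_Y/\nu$ on it. It also contains a point with $|\sin(\nu t)|=1$, at which $|g^{(3)}|\le2\pi C_Y/\nu$. Therefore $|g^{(3)}|\le3\pi C_Y/\nu$ on the whole subinterval. By \eqref{nu}, $\nm{\B g}\le4\pi C_Y/\nu<\beta/2$ on $\mathcal I$, which is a contradiction. $\blacksquare$

\end{document}
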